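# Grid-Connected Distributed Economic Dispatch for Energy Internet: A Short Convergence Proof Based on a Maximum Principle

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the theorem of Chen and Li on distributed economic dispatch (ED) for a grid-connected microgrid with quadratic costs, separable quadratic losses and generation limits. Suppose that the control units communicate over an undirected graph, that each has a path to and a path from the energy router, and that the original conditions on step sizes and initial values hold. The theorem states that the local price estimates converge to the grid price, and that the generated and exchanged powers converge to their optimal values. Our proof applies the discrete maximum principle to the upper limits of the errors. The same argument, applied to the errors divided by their running maximum, shows that these upper limits are finite. No consensus theorem, eigenvalue or contraction estimate is needed. The method also recovers the theorems on Chen and Li's two-mode algorithm, for a connected microgrid with a two-way link to the router and a vanishing feedback gain: optimality in grid-connected mode, and agreement of incremental costs in isolated mode.

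**Index Terms:** Economic dispatch, Energy Internet, consensus algorithm, energy router, maximum principle.

## I. INTRODUCTION

Microgrids allow many small renewable generators to be managed close to the loads they serve. In an Energy Internet, each bus of a microgrid has an intelligent control unit (ICU), which sets the output of the local distributed generator (DG). An energy router (ER) links the microgrid to the distribution system, from which it obtains an electricity price and with which it trades power.

The economic dispatch problem (EDP) asks for the cheapest outputs that cover demand and losses within the generation limits. Consensus algorithms let the ICUs solve it by local communication. Zhang and Chow [2] use consensus on incremental costs, and Kar and Hug [3] add an innovation term to enforce power balance. Chen and Li [1] treat a microgrid attached to an ER. In their algorithm, the price spreads outward from the ER, while the power mismatch diffuses through the microgrid until the ER absorbs it. Their main result [1, Theorem 1] is that this algorithm converges to the optimal dispatch. Zhang *et al.* [4], [5] develop variants with reset controllers and analyze them through eigenvalues and sums of matrix powers.

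The proof in [1] builds an auxiliary system in which the neighbors of the ER act as one virtual leader. It invokes the consensus theorem for digraphs [6, Theorem 2.20], both for this system and for the price iteration. It deduces that the relevant eigenvalues lie in the open unit disk, and then uses the fact that a stable linear system with vanishing input has vanishing state. The consensus theorem could be replaced by the criterion for convergence of substochastic matrices, which Azimzadeh [7] proves by tracking row sums of matrix powers. It could also be replaced by a weighted maximum norm of the kind constructed by Tseng [8]. Each of these routes first establishes geometric decay without input and then accounts for the input.

In this paper, we bypass both stages. Taking upper limits removes the time index and the vanishing input together. What remains is a finite list of numbers, each at most an average of its neighbors, so the largest is attained where the error is zero. This requires the errors to be bounded, which is the point at which a decay estimate would normally enter. We observe that boundedness follows from the same argument after division by the running maximum. The result is Lemma 1, whose proof takes two paragraphs, and the main theorem follows by applying it twice.

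The algorithms and theorems below are due to Chen and Li, and the conservation identity (9) is also theirs. The statement of Lemma 1 can be deduced from [7] or [8]. Our contribution is the proof, which combines classical ideas. The discrete maximum principle can be found in [10]. Barles and Souganidis [11] apply comparison principles to upper limits of monotone schemes, with boundedness as a hypothesis. Comparison with a running maximum is familiar from adaptive control [12] and stochastic approximation [13]. Proskurnikov *et al.* [9] develop averaging inequalities as a general tool for multi-agent systems.

Section II proves the lemma and states the EDP. Section III proves the main theorem. Section IV, which is not needed for the main theorem, treats the two-mode algorithm. Section V concludes. Since the algorithms are unchanged, we refer to [1, Section V] for simulations.

*Notation:* Sums without a stated range run over $1,\dots,N$. All limits are taken as $k\to\infty$.

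## II. PROBLEM FORMULATION AND PRELIMINARIES

### A. Graph Theory

The communication digraph $\overline{\mathcal G}$ has node $0$ for the ER and nodes $1,\dots,N$ for the ICUs. Its weights satisfy $a_{ij}\ge0$, and there is an edge from $j$ to $i$ exactly when $a_{ij}>0$. The subgraph $\mathcal G$ of the ICUs is undirected, that is, $a_{ij}=a_{ji}$ for $i,j\ge1$. It need not be connected. The weights $a_{i0},a_{0i}\in\{0,1\}$ may differ. Self-loops have no effect on the algorithms, so we take $a_{ii}=0$.

**Lemma 1.** Let $V$ be a finite set and $S\subseteq V$. For each $i\in V\setminus S$, let $w_{ij}\ge0$, $j\in V$, be weights with sum $1$, and call a move from $i$ to $j$ a *step* if $w_{ij}>0$. Suppose that a chain of steps leads from every node outside $S$ into $S$. Let $x_i(k)\ge0$ and $e(k)\ge0$ satisfy, for all $k\ge k_0$,

$$
x_i(k)=0\quad(i\in S),\qquad x_i(k+1)\le\sum_{j\in V}w_{ij}x_j(k)+e(k)\quad(i\notin S).\tag{1}
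$$

If $e$ is bounded, then every $x_i$ is bounded. If $e(k)\to0$, then every $x_i(k)\to0$.

*Proof:* Suppose first that $e(k)\to0$ and that the $x_i$ are bounded. The finite numbers $u_i=\limsup x_i(k)$ vanish on $S$ and satisfy $u_i\le\sum_{j\in V}w_{ij}u_j$ off $S$. If $u_i$ is the largest of them, then $u_j=u_i$ for every step from $i$ to $j$, since otherwise this average would be less than $u_i$. Following a chain into $S$ shows that the largest value is $0$. Hence every $x_i(k)\to0$.

It remains to show that bounded $e$ gives bounded $x_i$. If not, the running maximum

$$
M(k)=\max\{1,\ x_i(t):\ i\in V,\ k_0\le t\le k\}
$$

tends to infinity. Since $M(k+1)\ge M(k)$, the ratios $x_i(k)/M(k)\in[0,1]$ satisfy (1) with input $e(k)/M(k)\to0$. By the first paragraph, they all tend to $0$. But one of them equals $1$ whenever $M(k)>M(k-1)$, which happens infinitely often. This is a contradiction. ∎

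### B. Economic Dispatch

Bus $i$ has load $P_{Di}\ge0$. Its output $P_i$ costs $F_i(P_i)=(P_i-\alpha_i)^2/(2\beta_i)+\gamma_i$ and causes a loss $B_iP_i^2$, where $\alpha_i,\gamma_i\le0$ and $\beta_i,B_i>0$. The microgrid imports power $P_{MG}$, of either sign, at the price $\lambda_0>0$. The EDP is

$$
\begin{aligned}
\min\ \ &\sum_iF_i(P_i)+\lambda_0P_{MG}\\
\text{s.t.}\ \ &P_{MG}=\sum_i\big(P_{Di}+B_iP_i^2-P_i\big),\qquad \underline P_i\le P_i\le\overline P_i .
\end{aligned}\tag{2}
$$

Define

$$
\Phi_i(\lambda)=\text{the point of }[\underline P_i,\overline P_i]\text{ nearest to }\frac{\beta_i\lambda+\alpha_i}{1+2B_i\beta_i\lambda}.\tag{3}
$$

Where the denominator vanishes, the convention of [1] gives $\Phi_i(\lambda)=\underline P_i$. Thus $\Phi_i$ is bounded on $\mathbb R$ and continuous at $\lambda_0$.

Substituting for $P_{MG}$ turns the objective of (2) into a sum of strictly convex quadratics in the separate variables $P_i$. The $i$th has derivative $[(1+2B_i\beta_i\lambda_0)P_i-(\beta_i\lambda_0+\alpha_i)]/\beta_i$. The unique optimum is therefore

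$$
P_i^*=\Phi_i(\lambda_0),\qquad P_{MG}^*=\sum_i\big(P_{Di}+B_i(P_i^*)^2-P_i^*\big).\tag{4}
$$

## III. DISTRIBUTED ECONOMIC DISPATCH IN GRID-CONNECTED MODE

The grid-connected algorithm of [1] has three parts. First, each ICU updates its incremental cost with penalty factor, which serves as its estimate of the price:

$$
\lambda_i(k+1)=\lambda_i(k)+\epsilon_i\Big[\sum_ja_{ij}\big(\lambda_j(k)-\lambda_i(k)\big)+a_{i0}\big(\lambda_0-\lambda_i(k)\big)\Big].\tag{5}
$$

Second, it computes its output and its local mismatch:

$$
P_i(k)=\Phi_i(\lambda_i(k)),\qquad \Delta P_i(k)=P_{Di}+B_iP_i(k)^2-P_i(k).\tag{6}
$$

Third, the ICUs average their mismatch estimates $\Delta\widehat P_i$, and the ER absorbs the estimates it receives. With $\xi_i(k)=\Delta P_i(k+1)-\Delta P_i(k)$,

$$
y_i(k+1)=\Delta\widehat P_i(k)+\mu\sum_ja_{ij}\big(\Delta\widehat P_j(k)-\Delta\widehat P_i(k)\big)+\xi_i(k),\tag{7}
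$$

$$
\Delta\widehat P_i(k+1)=(1-a_{0i})\,y_i(k+1),\qquad P_{MG}(k+1)=P_{MG}(k)+\sum_ia_{0i}\,y_i(k+1).\tag{8}
$$

The initial values are arbitrary, except that the identity

$$
\sum_i\Delta\widehat P_i(k)+P_{MG}(k)=\sum_i\Delta P_i(k)\tag{9}
$$

must hold at $k=0$. The assumptions are those of [1].

**Assumption 1.** $\overline{\mathcal G}$ has a spanning tree rooted at the ER.

**Assumption 2.** Every ICU has a path to the ER.

**Assumption 3.** $\epsilon_i>0$ and $\epsilon_i\sum_{j=0}^Na_{ij}<1$ for every ICU $i$.

**Assumption 4.** $\mu>0$ and $\mu\sum_{j=1}^Na_{ij}<1$ for every ICU $i$.

**Theorem 1** ([1, Theorem 1]). Under Assumptions 1–4, the algorithm (5)–(8), started so that (9) holds at $k=0$, satisfies

$$
\lambda_i(k)\to\lambda_0,\qquad P_i(k)\to P_i^*\quad(i=1,\dots,N),\qquad P_{MG}(k)\to P_{MG}^*.
$$

*Proof:* *Price.* Take $V=\{0,\dots,N\}$ and $S=\{0\}$. Put $w_{ij}=\epsilon_ia_{ij}$ for $j\ne i$ and $w_{ii}=1-\epsilon_i\sum_{j=0}^Na_{ij}$. These weights are nonnegative by Assumption 3. By (5) and the triangle inequality, $x_i(k)=|\lambda_i(k)-\lambda_0|$ and $x_0(k)=0$ satisfy (1) with $e=0$. Moving from child to parent in the tree of Assumption 1 gives a chain of steps into $S$. Lemma 1 yields $\lambda_i(k)\to\lambda_0$. By continuity and (4),

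$$
P_i(k)\to P_i^*,\qquad \xi_i(k)\to0,\qquad \sum_i\Delta P_i(k)\to P_{MG}^*.\tag{10}
$$

*Mismatch.* Take $V=\{1,\dots,N\}$ and $S=\{i:a_{0i}=1\}$. Put $w_{ij}=\mu a_{ij}$ for $j\ne i$ and $w_{ii}=1-\mu\sum_ja_{ij}$. These weights are nonnegative by Assumption 4. By (7) and (8), $x_i(k)=|\Delta\widehat P_i(k)|$ satisfies (1) for $k\ge1$, with $e(k)=\max_i|\xi_i(k)|\to0$. A path from an ICU to the ER, given by Assumption 2, meets $S$ before it reaches the ER. Up to that meeting it is a chain of steps, because $\mathcal G$ is undirected. Lemma 1 yields $\Delta\widehat P_i(k)\to0$.

*Balance.* Sum (8) and then (7) over $i$. The terms containing $\mu$ cancel by symmetry, so

$$
\begin{aligned}
\sum_i\Delta\widehat P_i(k+1)+P_{MG}(k+1)&=\sum_iy_i(k+1)+P_{MG}(k)\\
&=\sum_i\Delta\widehat P_i(k)+P_{MG}(k)+\sum_i\xi_i(k).
\end{aligned}\tag{11}
$$

The two sides of (9) thus have equal increments, and (9) holds for all $k$. Passing to the limit in (9) gives $P_{MG}(k)\to P_{MG}^*$. ∎

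*Remark 1:* The proof allows $w_{ii}=0$, so the upper bounds in Assumptions 3 and 4 may hold with equality. The three limits also hold for any real $\lambda_0$ with $1+2B_i\beta_i\lambda_0\ne0$ for all $i$, since only continuity of $\Phi_i$ at $\lambda_0$ is used. The point (4) is optimal whenever these denominators are positive.

## IV. DISTRIBUTED ECONOMIC DISPATCH WITH ISOLATED AND GRID-CONNECTED MODES

Let $g(k)=1$ if the microgrid is grid-connected during the update from $k$ to $k+1$, and let $g(k)=0$ if it is isolated. The second algorithm of [1] keeps (6) and (7). It replaces (5) by

$$
\lambda_i(k+1)=\lambda_i(k)+\epsilon_i\Big[\sum_ja_{ij}\big(\lambda_j(k)-\lambda_i(k)\big)+g(k)a_{i0}\big(\lambda_0-\lambda_i(k)\big)\Big]+\sigma(k)\Delta\widehat P_i(k),\tag{12}
$$

and it replaces (8) by

$$
P_{Mi}(k+1)=g(k)\big[P_{Mi}(k)+a_{i0}a_{0i}\,y_i(k+1)\big],\qquad P_{MG}(k)=\sum_iP_{Mi}(k),\tag{13}
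$$

$$
\Delta\widehat P_i(k+1)=y_i(k+1)+a_{i0}\big[P_{Mi}(k)-P_{Mi}(k+1)\big].\tag{14}
$$

It starts with $P_{Mi}(0)=0$ and with (9) holding at $k=0$. We call it the *two-mode algorithm*.

**Assumption 5.** $\mathcal G$ is connected, and $a_{i0}a_{0i}=1$ for some $i$.

**Assumption 6.** $\sigma(k)\to0$.

The further conditions $\sigma(k)>0$ and $\sum_{k\ge0}\sigma(k)=\infty$ imposed in [1] are not needed below. We begin with the result on mode switching.

**Lemma 2** ([1, Theorem 4]). For every sequence of modes, the two-mode algorithm satisfies (9) at all times.

*Proof:* If $a_{i0}=0$, then $P_{Mi}\equiv0$ by (13). The factor $a_{i0}$ in (14) can therefore be dropped. Summing (14) over $i$ then gives the first equality of (11), and (9) follows as before. ∎

**Theorem 2** (cf. [1, Theorem 2]). Suppose that Assumptions 3–6 hold and that $g(k)=1$ for all large $k$. Then the two-mode algorithm has the three limits stated in Theorem 1.

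*Proof:* For large $k$, (13) and (14) give $\Delta\widehat P_i(k+1)=(1-a_{i0}a_{0i})\,y_i(k+1)$. We use the two instances of (1) from the proof of Theorem 1, with two changes. For the mismatch, $S=\{i:a_{i0}a_{0i}=1\}$. For the price, $e(k)=\max_i|\sigma(k)\Delta\widehat P_i(k)|$. Assumption 5 supplies the chains in both instances.

The $\xi_i$ are bounded because the $\Phi_i$ are, so Lemma 1 shows that the $\Delta\widehat P_i$ are bounded. The price input therefore tends to $0$, and Lemma 1 gives $\lambda_i(k)\to\lambda_0$ and hence (10). Now $\xi_i(k)\to0$, so Lemma 1 gives $\Delta\widehat P_i(k)\to0$. Lemma 2 then yields $P_{MG}(k)\to P_{MG}^*$. ∎

In isolated mode no node is held at zero. We apply Lemma 1 instead to pairs of nodes, following Doeblin's coupling idea (see [14]).

**Theorem 3** (cf. [1, Theorem 3]). Suppose that Assumptions 3–6 hold and that $g(k)=0$ for all large $k$. Then, for the two-mode algorithm, every $\Delta\widehat P_i$ is bounded and $\lambda_i(k)-\lambda_j(k)\to0$ for all $i,j\in\{1,\dots,N\}$.

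*Proof:* For large $k$, all $P_{Mi}(k)$ vanish. Each of $z_i=\Delta\widehat P_i$ and $z_i=\lambda_i$ then obeys a recursion

$$
z_i(k+1)=\sum_lc_{il}z_l(k)+r_i(k),
$$

with $r_i=\xi_i$ and $r_i=\sigma\Delta\widehat P_i$, respectively. In both cases $c_{il}\ge0$, $\sum_lc_{il}=1$, and $c_{il}>0$ whenever $l=i$ or $a_{il}>0$. Consequently,

$$
z_i(k+1)-z_j(k+1)=\sum_{l,m}c_{il}c_{jm}\big(z_l(k)-z_m(k)\big)+r_i(k)-r_j(k).
$$

So $|z_i(k)-z_j(k)|$ satisfies (1) on the set of ordered pairs, with $S$ the diagonal and $e(k)=2\max_i|r_i(k)|$. A chain from $(i,j)$ into $S$ is obtained by fixing the second coordinate and moving the first along a path to $j$.

For $z_i=\Delta\widehat P_i$ the input is bounded, so all differences $\Delta\widehat P_i-\Delta\widehat P_j$ are bounded. The sum $\sum_i\Delta\widehat P_i$ is bounded by Lemma 2, and hence so is each term. For $z_i=\lambda_i$ the input therefore tends to $0$, and Lemma 1 gives $\lambda_i(k)-\lambda_j(k)\to0$. ∎

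*Remark 2:* The proof of Theorem 3 in the arXiv version of [1] uses convergence of the powers of the price iteration matrix to the uniform averaging matrix. That convergence holds only when the $\epsilon_i$ are all equal. The argument above covers unequal step sizes as well.

## V. CONCLUSION

We have proved Chen and Li's grid-connected convergence theorem under its original assumptions, using one maximum principle and one conservation identity. Division by the running maximum lets the maximum principle supply its own boundedness hypothesis, so no spectral or contraction argument is required. The same two tools give their Theorems 2–4 on the two-mode algorithm.

The argument is qualitative, as are the theorems, and gives no explicit rate. We have not addressed convergence to the optimal dispatch in isolated mode, which [1, Proposition 1] treats under the additional hypothesis that the incremental costs converge.
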